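# A Short Proof of the Regret Bound for Bandits that Reuse History Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re et al. state that the CUSUM-UCB algorithm keeps its $O(\sqrt{NB_N\log(N/B_N)})$ pseudo-regret when each restart reuses a logarithmic number of old rewards. This paper gives a short, self-contained proof. The uniform exploration that feeds the change detector also repairs a biased estimate, at a cost of the same order as one detection delay. As a result, the proof needs no stationary regret bound, no analysis of the confidence level, and no induction over the breakpoints. We also show by counterexamples that the printed statement needs three corrections, and we prove it in the corrected form.

**Keywords:** Multi-Armed Bandit · Non-stationary MAB · CUSUM · Regret Analysis

## 1 Introduction

In Multi-Armed Bandit (MAB) models of pricing and advertising, the expected rewards may change abruptly. A common remedy is to attach a change detector to each arm and to restart the arm after an alarm. The BR-MAB framework of Re et al. [1] lets the restarted arm keep the rewards that a break-point prediction procedure assigns to the new phase. Its main guarantee [1, Theorem 4] says that keeping logarithmically many rewards preserves the regret order of CUSUM-UCB [2].

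The analysis laid out in [1] is layered. It starts from a stationary bandit bound, combines it with the mean delay and the false alarms of a detector, and takes these two quantities for CUSUM from [2]. The layers do not fit together easily, because arms restart at different times and the reused rewards are selected after they have been observed.

We replace the layers with one count. Outside initialization, every arm is pulled with probability at least $\alpha/K$, where $\alpha$ is the exploration rate and $K$ is the number of arms. To bound the number of rounds in which an estimate is wrong, it is therefore enough to count the pulls made while it is wrong. Our contributions are:

- we prove the bound directly, for every rule that selects the reused rewards, every UCB parameter $\xi>0$, and four times the reuse allowed in [1];
- we show that the constant can be made independent of the gaps between the arms when the phases are long;
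- we show that the statement in [1] is false if read literally.

Two of the corrections restore features of [2]. The CUSUM drift parameter must be smaller than the changes, and a term $B_N\log N$ must be kept, which matters only if $B_N>N/\log^2N$. The third correction is an added hypothesis, Assumption 3, without which the regret can be linear. Like [1, Theorem 4], our results concern break-point prediction and not the recurrent concept test.

## 2 Related Works

Passive methods, such as discounted and sliding-window UCB [3], forget old rewards on a fixed schedule and have no restart to analyse.

Among the active methods, the closest work is that of Liu et al. [2]. They state the bound $O(\sqrt{NB_N\log(N/B_N)}+B_N\log N/\Delta^2)$ for CUSUM-UCB, where $\Delta$ is the smallest gap. Their detector analysis works with roots of log-moment generating functions and with the grid of possible Bernoulli averages. Besson et al. [4] report that their bandit analysis applies Hoeffding's inequality incorrectly, with a random sample size and a random threshold. We use no result of [1] or [2]. The appendix of [1] was not available to us, so our comparison is with its main text.

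Other analyses [4–7] concern different detectors. They assume long phases and restarts that keep no old reward, and they proceed by showing that the changes are detected in time and without false alarms. That approach does not apply directly here: a CUSUM test initialized with a fixed number of rewards can raise a false alarm with constant probability.

The ingredients of our proof are classical. Viewing CUSUM as a family of tests, one started at each round, goes back to Lorden [8]. The factor $K/\alpha$ between pulls and rounds is familiar from $\varepsilon$-greedy policies [9], and [1, 2] apply it to the detection delay. Absorbing a few bad rewards into a confidence width is the idea behind the cap in [1], and it also appears for corrupted bandits [10]. Our first counterexample uses the inertia of an average over many old rewards, studied in [11]. What we add is the observation that the conversion from pulls to rounds pays for all the estimation errors at once.

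## 3 Problem Formulation

There are $K$ arms $a_1,\dots,a_K$ and $N$ rounds. At round $t$ the learner pulls an arm $a_{i(t)}$ and observes its reward. The rewards are independent and lie in $[0,1]$, which includes the Bernoulli case of [1]. The reward of $a_i$ at round $t$ has mean $\mu_{i,t}$, and the pseudo-regret is

$$\overline R_N:=\mathbb E\sum_{t=1}^N(\mu^*_t-\mu_{i(t),t}),\qquad \mu_t^*:=\max_i\mu_{i,t}.$$

The vector of means changes at $B_N$ *breakpoints*, which split the horizon into $B:=B_N+1$ *phases*. Let $\Delta$ be the smallest positive value of $\mu_t^*-\mu_{i,t}$, and let $\ell:=1+\log(N/B)$. The two assumptions of [1] are as follows.

**Assumption 1.** *Every change in the mean of an arm has size at least $\varepsilon$, for a known $\varepsilon\in(0,1]$.*

**Assumption 2.** *Breakpoints are at least $KM$ rounds apart, where $M$ is the number of rewards that initialize a detector.*

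These allow an arm to jump away for a few rounds and then return close to its old mean. The net effect is a small change, which Assumption 1 was meant to exclude. We rule out this pattern, with a length $W$ given in Equation (3).

**Assumption 3.** *If $s<t$ and $0<|\mu_{i,s}-\mu_{i,t}|<\varepsilon$, then between $s$ and $t$ there are $W$ consecutive rounds in which the mean of $a_i$ is constant and at distance at least $\varepsilon$ from $\mu_{i,t}$.*

Assumption 3 holds in each of the following cases:

- Assumption 1 holds and all phases last at least $W$ rounds, a condition of the kind used in [4–7]. Indeed, one can take the $W$ rounds preceding the last change of $a_i$ up to round $t$.
- Distinct values taken by the mean of an arm are at least $\varepsilon$ apart. The phases may then be arbitrarily short.

Assumption 3 implies Assumption 1 (take $s=t-1$). We will not need Assumption 2.

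## 4 The BR-MAB Algorithm

### 4.1 CUSUM-UCB with Break-point Prediction

Each arm has a buffer of rewards. At the start of round $t$, let $n_{i,t}$ be the size of the buffer of $a_i$, let $\hat\mu_{i,t}$ be its average, and let $N_t:=\sum_i n_{i,t}$.

*Initialization.* An arm is pulled $M$ times at the beginning, and again immediately after each of its alarms. The average $m$ of these $M$ rewards is its *reference*. These rounds are *forced*, and all others are *free*.

*Selection.* In a free round, with probability $\alpha$ the learner explores by pulling a uniformly random arm. Otherwise it maximizes the index

$$\hat\mu_{i,t}+c_{i,t},\qquad c_{i,t}:=\sqrt{\xi\log N_t/n_{i,t}}.$$

In every round, the reward is added to the buffer of the pulled arm.

*Detection.* Each arm has two statistics $g^\pm$, set to zero at initialization. A reward $x$ observed in a free round updates them by

$$g^\pm\leftarrow\max\{0,\ g^\pm\pm(x-m)-\eta\},$$

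where $\eta>0$ is the drift parameter. An alarm is raised when either statistic reaches $h$.

*Reuse.* After an alarm at round $\tau$, the arm discards its buffer except for $k$ rewards, chosen by an arbitrary break-point procedure, where

$$k\le\xi\log(N_\tau+1).\tag{1}$$

The cap $\frac\xi4\log N_\tau$ of [1] is a special case.

We require $\eta<\varepsilon/2$ and $2e^{-2M\eta^2}<1$. This covers the setting of [2], where $\eta=\varepsilon/3$ and the false alarm bound needs the second inequality. The text of [1] has $\eta=\varepsilon$, a choice we return to in Section 5. Fix $\gamma\in(0,\eta)$ small enough that

$$\eta+2\gamma\le\varepsilon/2,\qquad q:=2e^{-2M(\eta-\gamma)^2}<1,\tag{2}$$

and define

$$L:=\lceil 2h/\gamma\rceil,\qquad W:=KM+(M+1)\lceil 2KL/\alpha\rceil.\tag{3}$$

Thus $W=\Theta(h/\alpha)$, the order of the detection delay of an arm that is pulled only by exploration.

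### 4.2 Regret Analysis for the Break-point Prediction Procedure

Unless stated otherwise, constants in $O(\cdot)$ depend only on $K,M,\eta,\gamma,\xi,\Delta$.

**Theorem 1.** *Let $\xi>0$, $\alpha\in(0,1]$ and $h\ge\ell/(8\gamma)$. Under Assumption 3, every break-point procedure satisfying (1) gives*

$$\overline R_N\le\alpha N+O\!\left(\frac{Bh}{\alpha}+B\log N\right).\tag{4}$$

*With $h=\Theta(\ell)$ and $\alpha=\Theta(\sqrt{B\ell/N})$, this is $O(\sqrt{NB\ell}+B\log N)$. In particular, for $1\le B_N\le N/\log^2N$,*

$$\overline R_N=O\!\left(\sqrt{NB_N\log(N/B_N)}\right).$$

*Proof.* See Appendices A.1 and A.2.

The first term of (4) pays for exploration. The second pays for initialization and for all rounds in which some estimate is wrong, whether because of delay, noise or reuse. The third pays for suboptimal pulls caused by a large bonus $c_{i,t}$.

The bounds in [1, 2] also depend on the instance, but in [2] the gap appears only in the logarithmic term. For long phases, the same count removes it from the bound altogether.

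**Theorem 2.** *Let $\xi\ge1$, $N\ge3$ and $B\le N^{1-\kappa}$ for a fixed $\kappa>0$. Take $h=(\log N)/(4\gamma)$ and $\alpha=\sqrt{B\ell/N}$. If Assumption 1 holds and all phases last at least $W$ rounds, then $\overline R_N=O(\sqrt{NB\ell})$, with a constant that depends on $\kappa$ but not on $\Delta$.*

*Proof.* See Appendix A.3.

## 5 Counterexamples

The next result shows that none of the three corrections can simply be dropped. It plays no role in the proofs of the theorems.

**Proposition 3.** *Fix $M$ and $\xi>0$. In each case below, there are two-armed Bernoulli instances that satisfy Assumptions 1 and 2, have $\Delta$ independent of $N$, and give $\overline R_N=\Omega(N)$.*

*(a) Assumption 3 is dropped, with $\eta\le\varepsilon\le1/2$, $B_N=2$, $h\ge c\log N$ for any fixed $c>0$, and $\alpha N/\log N\to\infty$.*

*(b) Assumption 3 holds but $\eta=\varepsilon=1$, with $B_N=1$, $h>0$ and $\alpha N/\log N\to\infty$.*

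*(c) The hypotheses and the tuning of Theorem 1 hold, with $\varepsilon=1$, no reuse and $B_N=\Theta(N/\log N)$. Here $\sqrt{NB\ell}=o(N)$.*

*Proof.* See Appendix A.4.

The conditions on $h$ and $\alpha$ in (a) and (b) include every tuning of the orders prescribed in [2]. The argument for (a) concerns runs with no alarm, so it also applies to CUSUM-UCB without reuse.

## 6 Conclusion and Future Works

The corrected guarantee of BR-MAB follows from counting the pulls made with an inaccurate estimate. The reused rewards enter this count only through their number, so the way they are selected is irrelevant. The recurrent concept test of [1] can import many more rewards than (1) allows, and we leave its analysis open.

## A Proofs

### A.1 The CUSUM Test

Fix an arm $a_i$ and a starting round $s$, which may be random provided it is determined by the history before $s$. Let $Z_j$ be the sum of the centred rewards $x-\mu_{i,t}$ over the first $j$ pulls of $a_i$ from round $s$ on. Any event involving $Z_j$ includes the requirement that these pulls take place.

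Hoeffding's lemma [12] states that $\mathbb E e^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for $X\in[0,1]$. Hence, for $a>0$, both processes $\exp(8a(\pm Z_j-aj))$ are supermartingales. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P(\exists j:\ |Z_j|\ge aj+u)\le2e^{-8au},\qquad \mathbb P(|Z_j|\ge v)\le 2e^{-2v^2/j},\tag{5}$$

where the second bound follows from the first with $a=v/(2j)$ and $u=v/2$.

Call round $s$ *lucky* for the arm if $|Z_j|<\gamma j+h$ for all $j$. Put $p:=e^{-8\gamma h}\le B/N$. By (5), a given round is unlucky with probability at most $2p$, so the expected number of unlucky rounds is at most $2B$.

The alarms of $a_i$ cut its pulls into $Q_i$ *epochs*, with each alarm ending an epoch. The arm is *far* at round $t$ if the reference $m$ of its current epoch is already set and $|\mu_{i,t}-m|\ge\varepsilon/2$. A pull at such a round is a *far pull*.

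Each statistic $g^\pm$ is the largest sum of its increments $\pm(x-m)-\eta$ over a final, possibly empty, string of free pulls of the epoch. This implies:

> $(*)$ If the arm is far at a lucky round $s$, and its mean is unchanged over its first $L$ pulls from $s$ on, then one of these pulls raises an alarm.

Otherwise, by (2), the increments of one statistic over these pulls would sum to at least $2\gamma L-|Z_L|>\gamma L-h\ge h$.

**Lemma 4.** *For each arm $a_i$:*

*(a) $\mathbb E[Q_i]\le 3B/(1-q)$.*

*(b) The expected number of far pulls is $O(Bh)$.*

*(c) Let $J$ be a fixed interval of $W$ rounds in which the mean of $a_i$ is constant. The probability that $a_i$ raises no alarm in $J$ and is far at the last round of $J$ is at most $3p$.*

*Proof.* (a) At most $B$ epochs straddle a breakpoint or are the last epoch.

Given the history at its start, an epoch has $|Z_M|\ge M(\eta-\gamma)$ over its forced pulls with probability at most $q$, by (5). The expected number of such epochs is at most $q\,\mathbb E[Q_i]$.

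Every other epoch has a constant mean $\mu$ with $|\mu-m|<\eta-\gamma$, and ends with an alarm. The string of $j$ increments that causes the alarm satisfies $h\le|Z_j|-\gamma j$, so it starts at an unlucky round of that epoch. Hence $\mathbb E[Q_i]\le B+q\,\mathbb E[Q_i]+2B$.

(b) The breakpoints and the alarms of $a_i$ cut the horizon into at most $B+Q_i$ intervals. By $(*)$, a far pull at a lucky round is among the last $L$ pulls of $a_i$ in its interval. The expected number of far pulls is therefore at most $L(B+\mathbb E[Q_i])+2B=O(Bh)$.

(c) Let $s$ be the round that follows the first $KM$ rounds of $J$. On the event in question, the reference is set before $s$ and the arm is far at $s$. By $(*)$, either $s$ is unlucky or the arm is pulled fewer than $L$ times in the rest of $J$.

Alarms occur only in free rounds, so after round $KM$ any $M+1$ consecutive rounds contain a free one. The rest of $J$ thus contains at least $w:=\lceil2KL/\alpha\rceil$ free rounds. In the first $w$ of them, the number of exploration pulls of $a_i$ is a binomial variable $Y$ with mean at least $2L$. The Chernoff bound $\mathbb P(Y\le\mathbb E[Y]/2)\le e^{-\mathbb E[Y]/8}$ gives $\mathbb P(Y<L)\le e^{-L/4}\le p$, since $\gamma\le1/4$. ∎

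### A.2 Proof of Theorem 1

Let $\delta:=\Delta/8$. At a free round $t$, call the arm $a_i$:

- *confused* if it is not far and its current epoch contains a pull at a round $s<t$ with $0<|\mu_{i,s}-\mu_{i,t}|<\varepsilon$;
- *inaccurate* if it is not confused and $|\hat\mu_{i,t}-\mu_{i,t}|>c_{i,t}+2\delta$.

Each round costs at most one, so it suffices to count rounds.

**Step 1: rounds with no inaccurate arm.** In expectation there are at most $\alpha N$ exploration rounds, and $O(B)$ forced rounds by Lemma 4(a).

Fix $i$ and $t$, and take the last $s<t$ with $0<|\mu_{i,s}-\mu_{i,t}|<\varepsilon$. If there is none, $a_i$ cannot be confused at $t$. Otherwise, let $J$ be the deterministic interval that Assumption 3 provides. If $a_i$ is confused at $t$, it raised no alarm in $J$, and its mean on $J$ is more than $\varepsilon-\varepsilon/2$ away from its reference. By Lemma 4(c), the expected number of rounds with a confused arm is at most $3pKN\le3KB$.

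Suppose that no arm is confused or inaccurate and that a suboptimal arm $a_i$ maximizes the index. Comparing it with an optimal arm gives

$$\mu_t^*-2\delta\le\hat\mu_{i,t}+c_{i,t}\le\mu_{i,t}+2c_{i,t}+2\delta.$$

Hence $c_{i,t}\ge\Delta/4$, and so $n_{i,t}\le16\xi\log N/\Delta^2$. Within an epoch, $n_{i,t}$ grows with every pull. By Lemma 4(a), the expected number of these rounds is $O(B\log N)$.

**Step 2: from rounds to pulls.** Whether $a_i$ is inaccurate is determined before the arm is drawn, and a free round draws $a_i$ with probability at least $\alpha/K$. Therefore

$$\mathbb E\,\#\{t: a_i\text{ inaccurate}\}\le\frac K\alpha\,\mathbb E\,\#\{t:a_i\text{ inaccurate},\ i(t)=i\}.\tag{6}$$

It remains to show that the last expectation is $O(Bh)$.

**Step 3: counting inaccurate pulls.** Fix an epoch of $a_i$, and let $S$ be $M$ plus its number of far pulls. Consider a free round $t$ of the epoch at which the arm is neither far nor confused. The buffer holds $k$ reused rewards and $f$ rewards from the epoch, so that $n:=n_{i,t}=k+f$.

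An earlier free pull of the epoch that was not far has mean at distance less than $\varepsilon$ from $\mu_{i,t}$. Since the arm is not confused, that mean equals $\mu_{i,t}$. At most $S$ of the $f$ rewards thus have a different mean. With $Z$ started at the beginning of the epoch, we obtain

$$n\,|\hat\mu_{i,t}-\mu_{i,t}|\le k+S+|Z_f|.\tag{7}$$

The bonus would absorb $k$ if $N_t$ never decreased, so we account for the decreases. Let $\tau$ be the round of the alarm that opens the epoch. Let $d$ be the number of rewards discarded by all arms from that alarm up to, but excluding, the next alarm of $a_i$, or up to the horizon. For the first epoch, take $k=d=0$. For the others, $N_\tau+1\le N_t+d\le N_t(1+d)$. With $D:=\xi\log(1+d)$, the cap (1) and $k\le n$ give

$$k\le\min\{n,\ \xi\log N_t\}+D\le\sqrt{n\,\xi\log N_t}+D=n\,c_{i,t}+D.$$

If the arm is inaccurate, (7) now implies $2\delta f<S+D+|Z_f|$. Hence

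$$f<(S+D)/\delta\qquad\text{or}\qquad|Z_f|>\delta f.$$

Distinct pulls of the epoch have distinct values of $f\ge1$. Including the far pulls, the number of inaccurate pulls in the epoch is therefore at most

$$S+(S+D)/\delta+\#\{f:|Z_f|>\delta f\}.$$

We sum over the epochs of $a_i$ and take expectations.

- By Lemma 4(a) and (b), $\mathbb E\sum S=O(Bh)$.
- A reward is discarded at most once, so $\sum d\le N$. Since $\log(1+d)\le\ell+de^{-\ell}$, we get $\mathbb E\sum D\le\xi(\ell\,\mathbb E[Q_i]+B)=O(Bh)$.
- Given the history at the start of an epoch, the last term has expectation at most $\sum_{f\ge1}2e^{-2\delta^2f}\le\delta^{-2}$, by (5). Its total is at most $\delta^{-2}\,\mathbb E[Q_i]=O(B)$.

This proves (4). The other claims follow by substitution, since $B\log N=O(\sqrt{NB})$ when $1\le B_N\le N/\log^2N$. ∎

### A.3 Proof of Theorem 2

Here $\ell=\Theta(\log N)$ and $p=N^{-2}$. The constants in Lemma 4 do not involve $\Delta$. With probability at least $1-5K/N$, all rounds are lucky for all arms and none of the events of Lemma 4(c) occurs. Call this event $G$.

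On $G$, let $a_i$ be not far at a free round $t$, and consider the preceding maximal interval in which its mean was constant, if there is one. This interval lasts at least $W$ rounds, and by Assumption 1 its mean is more than $\varepsilon/2$ away from the current reference. The current epoch therefore has no pull before the interval, and by $(*)$ it has at most $M+L$ pulls inside it. So (7) holds with $M+L$ in place of $S$, and $k+M+L=O(\log N)$.

Now call $a_i$ inaccurate at a free round if $N_t\ge\sqrt{N/B}$ and $|\hat\mu_{i,t}-\mu_{i,t}|>c_{i,t}$. At such a round $N_t\ge\max\{f,N^{\kappa/2}\}$, so

$$n\,c_{i,t}\ge\sqrt{f\log N_t}\ge\tfrac34\sqrt{f\log f}+\tfrac14\sqrt{\tfrac\kappa2 f\log N}.$$

On $G$, an inaccurate pull that is not far thus has $f=O(\log N)$ or $|Z_f|\ge\frac34\sqrt{f\log f}$. The latter has probability at most $2f^{-9/8}$, which is summable. By Lemma 4 and $N\,\mathbb P(G^c)\le5K$, the expected number of inaccurate pulls is $O(B\log N)$. By (6), rounds with an inaccurate arm cost $O(B\log N/\alpha)$.

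Forced and exploration rounds cost $O(B)+\alpha N$. Each epoch has at most $\sqrt{N/B}$ free pulls with $N_t<\sqrt{N/B}$, for a total cost of $O(\sqrt{NB})$.

Each remaining round costs at most $2c_{i(t),t}\le2\sqrt{\xi\log N/f}$. Over an epoch with $T$ pulls, this sums to at most $4\sqrt{\xi T\log N}$. By the Cauchy–Schwarz and Jensen inequalities, the expected total is at most $4\sqrt{\xi N\log N\sum_i\mathbb E[Q_i]}$. All these terms are $O(\sqrt{NB\ell})$. ∎

### A.4 Proof of Proposition 3

(a) Put $r:=2/c$, and fix $\nu\in(0,1/4]$ with $1+2\nu(e^r-1)\le e^{r\eta}$. Arm $a_1$ always has mean $\nu$. Arm $a_2$ has mean $0$ up to round $T:=\lceil0.9N\rceil$, mean $1$ in the next $3M$ rounds, and mean $2\nu$ afterwards.

Condition on the first $M$ rewards of $a_1$ being zero, an event of constant probability $(1-\nu)^M$. Both references are then zero, so only $g^+$ can raise the first alarm. Outside the short phase, every reward satisfies $\mathbb E e^{r(x-\eta)}\le1$. The maximal inequality and a union bound over arms and starting rounds show that an alarm occurs with probability at most $2Ne^{-r(h-3M)}\to0$.

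By the law of large numbers, the following also hold with probability tending to one:

- each arm has at least $0.4\alpha N$ pulls by round $T$;
- the average of $a_1$ stays above $0.9\nu$ after $T$;
- exploration pulls $a_2$ at most $0.06\alpha N$ times after $T$;
- the first $\lfloor0.1\alpha N\rfloor$ rewards of $a_2$ after $T$, or all of them if there are fewer, sum to at most $0.3\nu\alpha N$.

While $a_2$ has had at most $0.1\alpha N$ pulls after $T$, its index is at most $0.75\nu+o(1)$, which is below that of $a_1$. By induction, only exploration pulls $a_2$ after $T$. On this event, the sum of the gaps is at least $\nu(N-T-0.06N)=\Omega(N)$.

(b) Use the same instance with $\nu=1/2$. It has a single change, of size one. With $\eta=1$ no increment is positive, so no alarm occurs. The four estimates and the conclusion of (a) apply unchanged.

(c) Arm $a_1$ always has mean $1$. The mean of $a_2$ alternates between $1$ and $0$ in phases of $\lceil\log N\rceil$ rounds. Assumption 3 holds vacuously, $\ell=\Theta(\log\log N)$, $\alpha\to0$ and $W=o(\log N)$.

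Fix a complete phase of mean $0$ that starts after round $N/2$. Any reference is at least $1/2$ away from $0$ or from $1$. Apply Lemma 4(c) to the $W$ rounds before the phase and to its first $W$ rounds. With probability at least $1-6p\to1$, arm $a_2$ raises an alarm in these rounds, and so has at most $2W$ rewards at their end.

Arm $a_1$ never raises an alarm, and with probability tending to one exploration has already given it $\sqrt N$ rewards. Its index is then below $2$, whereas the index of $a_2$ is at least $2$ as long as $n_{2,t}\le\frac\xi8\log N$. Thus $a_2$ is pulled $\Omega(\log N)$ times in the phase, in expectation. Summing over $\Theta(N/\log N)$ such phases gives $\overline R_N=\Omega(N)$. ∎
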